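# The exact price of learning only from the mistakes of sampled experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online logistic regression (OLR) algorithm of Dinh, Bae, Park and Bae samples one predictor from a pool and lowers its weight if it errs. Once the pool is full, correct predictions and elapsed time have no effect on it. In this paper, we determine how well any algorithm can do on such information. Let $K$ predictors have error rates $q_j$ on independent, identically distributed data, and put $\rho_j=\min_i q_i/q_j$. Among rules that are updated only at mistakes, the optimal regret after $n$ rounds is asymptotic to $\sum_{\rho_j<1}\frac{1-\rho_j}{\rho_j-1-\ln\rho_j}\ln n$. This is the Lai–Robbins bound with the Poisson divergence in place of the Bernoulli divergence. The mistake counts and one further bit are enough to attain it, and for $K\ge3$ the counts alone are enough. However, a rule based on counts cannot guarantee a mistake rate below the harmonic mean of the $q_j$ if $K=2$, or if one predictor's mistake never harms another. OLR has exactly this rate, so its stated regret bound does not hold.

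## 1. Introduction

Dinh *et al.* [1] proposed the OLR algorithm for screening crowdsourced product ideas. It keeps a pool of parameter vectors, which we call experts. For each idea it samples one expert in proportion to its weight. If that expert errs, its weight is multiplied by $e^{-\alpha}$, and a new expert is added unless the pool is full.

This resembles the randomized weighted majority algorithm [2], but the experts that were not sampled are never evaluated. With a full pool, the sampling distribution depends only on how many mistakes each expert has been caught making. It does not depend on how often each expert was sampled, or on how many rounds have passed. A large count may therefore indicate a poor expert, or a good expert that has been used often.

We ask whether such numerators without denominators are enough to find the best expert, and at what cost. Our answer has three parts.

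- First, we prove a logarithmic lower bound on the regret of every consistent rule that is updated only at mistakes, however much it remembers about them. Its constant is larger than the classical one of Lai and Robbins [3].
- Second, we attain this constant with the mistake counts and one bit. The bit can be removed when there are at least three experts.
- Third, we show that OLR errs at the harmonic mean of the error rates, and that this is optimal in three broad classes of rules. One of them consists of all rules based on the counts of two experts, so there the bit cannot be removed.

Section 2 reviews earlier work, and Section 3 presents the model and the results. Section 4 evaluates the formulas on examples, and Section 5 concludes. All proofs are in the Appendix.

## 2. Related work

### 2.1 Rules driven by failures

The rule of Robbins [4] changes arms after each failure. The least failures rule [5] and the drop-the-loser urn [6] are of the same kind. These rules balance the numbers of failures, and their failure rate is therefore the harmonic mean. Theorem 1 simply adds OLR to this family. The new statement is Theorem 2, which shows that whole classes of rules can do no better.

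Some algorithms with sublinear regret also change only after a loss. Examples are the loss version of Exp3 with a fixed learning rate [7, 8] and LB-Prod [9]. Tuned to the horizon, they have regret $O(\sqrt{Kn})$ up to logarithms. They store real weights that depend on the order of the mistakes. We know of no earlier determination of the optimal logarithmic regret for rules updated only at mistakes.

### 2.2 Optimal regret and restricted memory

Lai and Robbins [3] found the optimal regret when every outcome of the sampled arm can be used. Later work restricts the number of memory states [10], the memory together with the number of batches [11], or the information available to an index [12]. In these models a success may be recorded. Table 1 places our results among the earlier ones.

Table 1. Information used and regret obtained

| Information used | Regret | Source |
|---|---|---|
| All sampled outcomes | Logarithmic, Bernoulli constant, optimal | [3] |
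| Sequence of mistakes | $O(\sqrt{Kn})$ up to logarithms | [7–9] |
| Sequence of mistakes | Logarithmic, Poisson constant, optimal | This paper |
| Mistake counts and one bit | The same optimum | This paper |
| Mistake counts, $K\ge3$ | The same optimum | This paper |
| Mistake counts, $K=2$ | Linear, harmonic mean optimal | This paper |

Several tools are borrowed. The change of measure follows [3] in the form given in [13]. Comparing a leader with challengers taken in rotation also comes from [3], and our comparison is a truncated test of power one [14]. Keeping a rewritable bit in storage that can only increase is the idea of write-once memory codes [15]. One case of Theorem 2 uses Rubin's embedding of urns in birth processes [16].

## 3. Learning from mistakes

### 3.1 Sampling rules

**Definition 1 (Pool and regret)**

There are $K\ge2$ experts. The rounds are independent and identically distributed, and in each round expert $j$ errs with probability $q_j\in(0,1]$. Errors within a round may be dependent. The learner samples one expert per round and makes a mistake if that expert errs.

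Let $N_j(n)$ be the number of mistakes made with expert $j$ in $n$ rounds, and let $M_n=\sum_jN_j(n)$. Put
$$q^*=\min_jq_j,\qquad \rho_j=\frac{q^*}{q_j},\qquad H=\frac{K}{\sum_j1/q_j}.$$
Expert $j$ is *optimal* if $\rho_j=1$. The regret is $R_n(q)=E[M_n]-nq^*$.

Expert $j$ is sampled $E[N_j(n)]/q_j$ times on average. Hence
$$n=\sum_j\frac{E[N_j(n)]}{q_j},\qquad R_n(q)=\sum_j(1-\rho_j)E[N_j(n)].\tag{3.1}$$

Our running example (Ex1) is $q=(0.1,0.2,0.4)$, for which $\rho=(1,\frac12,\frac14)$ and $H=6/35$.

**Definition 2 (Mistake-driven rule and count rule)**

A rule is *mistake-driven* if its sampling distribution is a function of the list $J_1,\dots,J_m$ of experts with which the mistakes so far were made. It is a *count rule* if this distribution is a function $F(N)$ of the vector $N=(N_1,\dots,N_K)$ alone.

Our lower bounds also allow the function to depend on a random seed drawn before the first round. This covers randomized memory updates. Our upper bounds use no seed.

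**Definition 3 (Weight rule and punitive rule)**

A count rule is a *weight rule* if $F_j(N)$ is proportional to $f_j(N_j)$, for arbitrary positive functions $f_j$. It is *punitive* if
$$F_i(N+e_j)\ge F_i(N)\quad\text{for all }N\text{ and all }i\ne j,$$
where $e_j$ is the $j$-th unit vector. That is, a mistake by one expert never lowers the probability of another.

OLR with a full pool has $f_j(k)=w_je^{-\alpha k}$, where $w_j$ is the weight of expert $j$ when the pool fills. It is both a weight rule and a punitive rule.

**Definition 4 (Mistake chain)**

Let $X(m)$ be the count vector just after the $m$-th mistake, and let $\tau_m$ be the round of that mistake.

While a mistake-driven rule uses the distribution $p$, the wait for the next mistake is geometric with parameter $\sum_ip_iq_i$. Independently of the wait, the mistake belongs to expert $j$ with probability
$$\pi_j=\frac{p_jq_j}{\sum_ip_iq_i}.\tag{3.2}$$
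The mean wait equals $\sum_j\pi_j/q_j$, so
$$E[\tau_m]=\sum_j\frac{E[X_j(m)]}{q_j}.\tag{3.3}$$

### 3.2 Rules limited by the harmonic mean

**Theorem 1** For every $\alpha>0$ and all positive initial weights, OLR with a full pool satisfies $E[M_n]=Hn+O(\ln n)$.

In Ex1, OLR thus has regret about $n/14$, whatever $\alpha$ is.

Theorem 1 of [1] states a regret bound of $\alpha n/8+O(1)$ on arbitrary data. To see that it fails, take $\alpha=1$ and a full pool of two vectors. Suppose that one labeled idea is missed only by the first vector, such as an idea that the second was trained to correct. Suppose that another is missed by both, such as a heavily voted idea that was rejected.

In each round, present the latter idea with probability $\sqrt2-1$, and the former otherwise. Then $q=(1,\sqrt2-1)$ and $H-q^*=3-2\sqrt2>1/8$. The bound fails on average for large $n$, and hence on some fixed sequence. The argument in [1] needs the weights of all erring vectors to be lowered, whereas the algorithm lowers only the sampled one.

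No other choice of penalty on the counts removes the difficulty.

**Theorem 2** (a) Consider a count rule, and suppose that $K=2$, or that it is a weight rule, or that it is punitive. Then for every $q$ there is an assignment of the rates $q_1,\dots,q_K$ to the experts under which
$$\limsup_{n\to\infty}\frac{E[M_n]}{n}\ge H.$$

(b) For $K=2$, every count rule satisfies, for all $n$ and $0<a<b\le1$,
$$R_n(a,b)+R_n(b,a)\ge\frac{a(b-a)}{b}\,n.$$

OLR is therefore optimal in each of the three classes. The difference $H-q^*$ is largest when one rate is $1/(\sqrt K+1)$ and the others are $1$. So in each class the smallest possible value of $\sup_q\limsup_nR_n(q)/n$ is exactly
$$\frac{\sqrt K-1}{\sqrt K+1}.$$
Part (b) shows that with two experts the regret stays linear even if the rule is designed for a known horizon and a known pair of rates.

### 3.3 Lower bound for mistake-driven rules

**Definition 5 (Poisson constant)**

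Let $\psi(\rho)=\rho-1-\ln\rho$, which is positive and decreasing on $(0,1)$. Define
$$C(q)=\sum_{j:\,\rho_j<1}\frac{1-\rho_j}{\psi(\rho_j)}.\tag{3.4}$$

A rule is *consistent* if $R_n(q)=o(n^c)$ for all $q\in(0,1]^K$ and all $c>0$.

**Theorem 3** Every consistent mistake-driven rule satisfies $\liminf_nR_n(q)/\ln n\ge C(q)$ for every $q$.

Let $d(a,b)=a\ln(a/b)-a+b$ be the Kullback–Leibler divergence between Poisson laws with means $a$ and $b$. The term of expert $j$ in $C(q)$ and its term in the Lai–Robbins constant are, respectively,
$$\frac{q_j-q^*}{d(q_j,q^*)}\qquad\text{and}\qquad\frac{q_j-q^*}{d(q_j,q^*)+d(1-q_j,1-q^*)}.\tag{3.5}$$
Ignoring correct predictions removes the second summand of the denominator. We show next that it costs nothing more.

### 3.4 An optimal rule

The rule follows a *leader*, which is the expert with the **most** mistakes. The leader's count also serves as a program counter. Put $A_s=2^{s^2}$. For $s\ge2$, stage $s$ lasts while the largest count lies in $[A_s,A_{s+1})$.

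In each stage one *challenger* meets the leader in a duel, in which the challenger is sampled with probability $1/s$. The duel is judged by the following test. A challenger that is not rejected is sampled until its count passes the leader's.

**Definition 6 (Rejecting pair)**

Let $\lambda_s=\ln(2s^3A_{s+2K}/A_{s+K})$. A pair $(x,m)$ is *rejecting* in stage $s$ if
$$0<m<sx\qquad\text{and}\qquad x\,\psi\!\left(\frac{m}{sx}\right)\ge\lambda_s.$$
Here $m$ is the number of mistakes in the duel, of which $x$ belong to the challenger.

To compute $x$, the rule needs the challenger's count at the start of the duel, which it cannot store. Instead, the program counter runs through blocks labeled $b=A_s-1,\dots,1,0$, and the duel takes place in the block whose label equals that count. The labels decrease while counts can only increase, so a second duel is never started. A bit $z$, initially $0$, marks the duel as active.

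---

**Algorithm 1** Challenge($N,z$)

**Input**: mistake counts $N$, bit $z$
**Output**: the expert to sample

1. $c\leftarrow\max_iN_i$; **IF** $c<16$ **THEN RETURN** expert 1
2. $s\leftarrow$ the integer with $A_s\le c<A_{s+1}$; $j\leftarrow1+(s\bmod K)$ /\* challenger \*/
3. **IF** $j$ is the only expert with count $c$ **THEN RETURN** $j$
4. $i\leftarrow$ the smallest index other than $j$ with $N_i=c$ /\* leader \*/
5. Write $A_{s+1}-1-c=b(s^4+2)+(s^4-y)$ with integers $b\ge0$ and $-1\le y\le s^4$
6. **IF** $b\ge A_s$ **THEN RETURN** $i$
7. $x\leftarrow N_j-b$
8. **IF** $y=-1$ **THEN** { Set$(z,\mathbf 1\{x=0\})$; **RETURN** $i$ }
9. **IF** $z=0$ **THEN RETURN** $i$
10. **IF** $y=s^4$ **THEN RETURN** $j$ /\* promotion \*/
11. **IF** $(x,x+y)$ is rejecting **THEN** { Set$(z,0)$; **RETURN** $i$ }
12. **IF** $x\ge s^3$ **THEN RETURN** $i$
13. **RETURN** $j$ with probability $1/s$, and $i$ otherwise

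---

In the *one-bit version*, Set$(z,v)$ assigns $z\leftarrow v$. Repeated calls with the same $N$ return the same distribution, so this version is mistake-driven.

The *count version* requires $K\ge3$. Let the *helper* $k$ be the smallest index outside $\{i,j\}$. Read $z$ as $N_k\bmod2$, and replace Set$(z,v)$ by "**IF** $z\ne v$ **THEN RETURN** $k$". The bit is then flipped by sampling the helper until it errs.

In Ex1, stage 2 covers $16\le c<512$, and expert 3 challenges expert 1. Since $N_3=0$, their duel takes place in the last block, $494\le c\le511$.

**Theorem 4** The one-bit version for $K\ge2$, and the count version for $K\ge3$, satisfy
$$\lim_{n\to\infty}\frac{R_n(q)}{\ln n}=C(q)\qquad\text{for every }q\in(0,1]^K.$$

The rule depends only on $K$, and ties between experts are allowed. By Theorems 2–4, one bit about the order of the mistakes is necessary and sufficient for asymptotic optimality with two experts. With three or more, none is needed.

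## 4. Numerical examples

Table 2 evaluates the formulas for Ex1 and two rescalings of it. The entries are computed limits, not simulation results.

Table 2. Asymptotic regret for three pools

| Error rates | OLR: $R_n/n$ | Algorithm 1: $R_n/\ln n$ | Lai–Robbins constant |
|---|---|---|---|
| (0.01, 0.02, 0.04) | 0.0071 | 3.77 | 3.71 |
| (0.1, 0.2, 0.4) | 0.0714 | 3.77 | 3.22 |
| (0.2, 0.4, 0.8) | 0.1429 | 3.77 | 2.63 |

The constant $C(q)$ depends only on ratios of error rates, as does the mistake chain (3.2). When mistakes are rare, it is close to the Lai–Robbins constant. The gap grows as correct predictions become more informative.

## 5. Conclusions and future work

This paper determined the asymptotically optimal regret of a learner that reacts only to its own mistakes. With at least three experts, the counts that OLR already keeps are enough to reach this optimum. What holds OLR at the harmonic mean is the way it uses them. Any count rule with sublinear regret must, in some state, respond to one expert's mistake by trusting another expert less.

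Our positive result is asymptotic, and it concerns a fixed pool and identically distributed data. The stages of Algorithm 1 are too long for small data sets. Where all experts can be evaluated on each labeled idea, the practical repair of OLR is to penalize all that err, as in [2]. We have not determined the second-order term of the optimal regret, or whether one count rule can attain both $C(q)$ and regret $O(\sqrt{Kn})$ uniformly in $q$.

# Appendix

Implied constants may depend on $q$, $K$ and other fixed parameters, but not on $n$ or $s$.

**Proof of Theorem 1**

Let $n\ge2$, $W=\max_jw_j/\min_jw_j$ and $D=\lceil\alpha^{-1}\ln(Wn^2)\rceil$. An expert whose count exceeds the smallest count by at least $D$ is sampled with probability at most $We^{-\alpha D}\le n^{-2}$.

With probability at least $1-K/n$, no such expert is sampled in $n$ rounds, and then all counts stay within $D$ of each other. Hence $|E[N_j(n)]-E[M_n]/K|\le D+K$. The first identity of (3.1) now gives $n=E[M_n]/H+O(\ln n)$. ∎

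**Proof of Theorem 2**

(a) Assign the rates to the experts by a uniformly random permutation. In each case we find distinct rounds $t(1),t(2),\dots$ at which mistakes occur and for which
$$E[t(m)]\le\frac{m+K}{H}.\tag{A.1}$$

This is sufficient. For $0<\zeta<1$, Jensen's inequality gives
$$(1-\zeta)\sum_n\zeta^nE[M_n]=E\sum_m\zeta^{\tau_m}\ge E\sum_m\zeta^{t(m)}\ge\sum_m\zeta^{(m+K)/H}.$$
The right side is asymptotic to $H/(1-\zeta)$ as $\zeta\uparrow1$. If the claim failed for every assignment, we would have $E[M_n]\le hn+O(1)$ for some $h<H$. The left side would then be at most $h/(1-\zeta)+O(1)$, a contradiction.

To prove (A.1), condition on the seed and on the assignment, and write $q_j$ for the rate of expert $j$. Let $X^0$ be the mistake chain of the same rule when all rates equal $1$. Its law does not depend on the assignment. Note that the average of each $1/q_j$ over assignments is $1/H$.

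*Case 1: $K=2$.* At a given count vector, the probability $\pi_1$ in (3.2) is nondecreasing in $q_1/q_2$. Drive two mistake chains by the same uniform variables $U_m$, letting expert 1 err at step $m$ when $U_m\le\pi_1$.

The chain with the smaller ratio $q_1/q_2$ never has the larger first coordinate. Indeed, if the first coordinates are equal after $m$ steps, the count vectors are equal, and the next step preserves the order. If they differ, one step cannot reverse the order.

Applied to $X$ and $X^0$, this shows that the expert with the smaller rate has $X_j(m)\le X_j^0(m)$. Both vectors sum to $m$, so
$$\sum_j\frac{X_j(m)}{q_j}\le\sum_j\frac{X_j^0(m)}{q_j}.\tag{A.2}$$
By (3.3), averaging over assignments gives $E[\tau_m]\le m/H$. Take $t(m)=\tau_m$.

*Case 2: weight rules.* Let $Y_1,\dots,Y_K$ be independent pure birth processes started at $0$, where $Y_j$ has rate $f_j(k)$ in state $k$. By (3.2), the jump chain of $(Y_j(q_ju))_j$ is $X$, and that of $(Y_j(u))_j$ is $X^0$.

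Let $u$ and $u^0$ be the times of their $m$-th jumps. Then $X_j(m)\ge X_j^0(m)$ if $q_j\ge u^0/u$, and $X_j(m)\le X_j^0(m)$ otherwise. Therefore
$$\sum_j\bigl(X_j(m)-X_j^0(m)\bigr)\left(\frac1{q_j}-\frac{u}{u^0}\right)\le0.$$
Both vectors sum to $m$, so this is (A.2). We finish as in Case 1.

*Case 3: punitive rules.* For count vectors $N$ and $V$, let $S=\{i:N_i\le V_i\}$, and write $F_S=\sum_{i\in S}F_i$. Let $N\vee V$ be the coordinatewise maximum.

Passing from $V$ to $N\vee V$ increases only coordinates outside $S$, so it does not decrease $F_S$. Passing from $N$ to $N\vee V$ increases only coordinates in $S$, so it does not decrease $1-F_S$. Hence $F_S(V)\le F_S(N)$, that is,
$$\sum_i\mathbf 1\{N_i\le V_i\}F_i(V)\le\sum_i\mathbf 1\{N_i\le V_i\}F_i(N).\tag{A.3}$$

Let $T(i,v)\le\infty$ be the round of the $v$-th mistake with expert $i$. Fix $V$, put $N=N(t)$ in (A.3), sum over $t\ge0$ and take expectations.

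On the left, the indicator of expert $i$ sums to $T(i,V_i+1)$. On the right, $q_i$ times the term of expert $i$ is the expected number of mistakes that $i$ makes from states with $N_i\le V_i$. This number is at most $V_i+1$. With the convention $0\cdot\infty=0$, we obtain
$$\sum_iF_i(V)\,E[T(i,V_i+1)]\le\sum_i\frac{V_i+1}{q_i}.\tag{A.4}$$

Now run $X^0$ independently of the actual process. If its $m$-th step raises coordinate $i$ to the value $v$, put $t(m)=T(i,v)$. Given $X^0(m-1)=V$, coordinate $i$ is raised with probability $F_i(V)$. So the conditional mean of $t(m)$ is the left side of (A.4).

Averaging over assignments gives $E[t(m)]\le(m-1+K)/H$. In particular, each $t(m)$ is almost surely finite. Different steps give different pairs $(i,v)$, so these rounds are distinct. This proves (A.1).

(b) Let $X$ and $X'$ be the mistake chains for $(a,b)$ and $(b,a)$, coupled as in Case 1 so that $X_1(m)\le X_1'(m)$. Given the chains, all waits are geometric with parameter at least $a$. We can therefore bound the $m$-th wait of both runs by a common geometric variable with parameter $a$, independently over $m$.

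Then both runs make at least $\mu$ mistakes in $n$ rounds, where $\mu$ is binomial with parameters $n$ and $a$. Consequently
$$N_2(n)+N_1'(n)\ge X_2(\mu)+X_1'(\mu)\ge\mu.$$
Taking expectations and using (3.1) gives the lower bound $(1-a/b)\,an$. ∎

**Proof of Theorem 3**

Fix a suboptimal expert $j$ and $0<\rho<\rho_j$. Let $q'$ agree with $q$ except that $q'_j=\rho q_j$. Then $j$ is the only optimal expert under $q'$. We use primes for probabilities and expectations under $q'$.

Put $m=\lfloor n\rho q_j/2\rfloor$. Under both $q$ and $q'$, each round produces a mistake with conditional probability at least $\rho q_j$. So $M_n<m$ has exponentially small probability, and $E[X_i(m)]\le E[N_i(n)]+o(1)$ for every $i$ under both laws.

Let $G=\{X_j(m)<m/2\}$. Consistency, (3.1) and Markov's inequality give
$$P(G)\to1,\qquad P'(G)\le\frac2m\sum_{i\ne j}E'[X_i(m)]\le n^{-1+o(1)}.$$

Given the seed and the earlier mistakes, the rule uses the same distribution $p$ under both laws. With $\pi_j$ as in (3.2), we have $\sum_ip_iq'_i=(1-(1-\rho)\pi_j)\sum_ip_iq_i$. The divergence between the two laws of the next erring expert is therefore
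$$\pi_j\ln\frac1\rho+\ln\bigl(1-(1-\rho)\pi_j\bigr)\le\pi_j\,\psi(\rho).$$

By the chain rule, the divergence between the two laws of the seed and $J_1,\dots,J_m$ is at most $\psi(\rho)E[X_j(m)]$. These variables determine $G$, so the data processing inequality yields
$$\psi(\rho)E[X_j(m)]\ge P(G)\ln\frac1{P'(G)}-\ln2\ge(1-o(1))\ln n.$$
Hence $\liminf_nE[N_j(n)]/\ln n\ge1/\psi(\rho)$. Let $\rho\uparrow\rho_j$ and use (3.1). ∎

**Proof of Theorem 4**

*Step 1: the course of a stage.* When stage $s$ begins, one expert $i$ has count $A_s$ and all others have less. If $i$ is the challenger $j$, line 3 samples it throughout the stage.

Otherwise line 6 samples $i$ until
$$c=A_{s+1}-A_s(s^4+2)\ge2A_s,$$
where we used $2^{2s+1}\ge s^4+4$. At that point $b=A_s-1$ and $y=-1$. As $c$ grows, $y$ runs from $-1$ to $s^4$ within each block, and $b$ falls by one between blocks.

In a block that starts with $N_j\ne b$, line 8 sets $z=0$, and after that only the leader is sampled. The challenger's initial count lies in $[0,A_s-1]$, so a block starting with $N_j=b$ is reached. There line 8 sets $z=1$, and the duel begins at $x=y=0$. From then on, $x$ and $y$ count the mistakes of $j$ and $i$ in the duel, and line 12 keeps $x\le s^3$. There are two outcomes.

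- A rejecting pair is reached. Then $z$ is set to $0$. All later labels are smaller than $N_j$, so $i$ is sampled for the rest of the stage.
- The value $y=s^4$ is reached with $z=1$. Then line 10 samples $j$ until its count exceeds $N_i$. At the tie $N_j=N_i$, line 4 still selects $i$. After this promotion, line 3 samples $j$ for whatever remains of the stage.

In the count version, the helper makes at most three mistakes: one in the first block, one to activate the duel and one at rejection. Outside a promotion, every count other than the leader's is thus at most $A_s-1+s^3<2A_s$. So line 4 identifies the leader correctly throughout, and the description holds for both versions.

*Step 2: the duel.* By (3.2), the mistakes made at line 13 belong to the challenger independently with probability
$$\pi=\frac{q_j}{q_j+(s-1)q_i}.$$
Extend them to an infinite independent sequence, and let $\nu_x$ be the position of the challenger's $x$-th mistake.

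If $(x,m)$ is rejecting, then so is $(x,m')$ for $0<m'<m$. Also, a rejecting pair with $x\le s^3$ has $m<s^4$, so it occurs before the block ends. Therefore the challenger is rejected if and only if $(x,\nu_x)$ is rejecting for some $1\le x\le s^3$.

Suppose first that $q_j\le q_i$, so that $\pi\le1/s$. For a given $x$, let $m$ be the largest integer for which $(x,m)$ is rejecting, if there is one. For $\xi>0$,
$$P(\nu_x\le m)=P(\mathrm{Bin}(m,\pi)\ge x)\le\exp\!\left(\frac ms(e^\xi-1)-\xi x\right).$$
With $e^\xi=sx/m$, the right side is $\exp(-x\psi(m/(sx)))\le e^{-\lambda_s}$. A union bound over $x$ gives
$$P(\text{rejection})\le s^3e^{-\lambda_s}=\frac{A_{s+K}}{2A_{s+2K}}.\tag{A.5}$$

Suppose next that $i$ is optimal and $j$ is not. Fix $\rho\in(\rho_j,1)$. If $x\ge\lambda_s/\psi(\rho)$ and $\nu_x\le\rho sx$, then $(x,\nu_x)$ is rejecting.

As $s\to\infty$, we have $\rho s\pi\to\rho/\rho_j>1$ and $\lambda_s\to\infty$. So for large $s$ and all such $x$, the mean of $\mathrm{Bin}(\lfloor\rho sx\rfloor,\pi)$ exceeds $x$ by at least a fixed factor greater than $1$. Chernoff's bound gives a constant $\kappa>0$ with
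$$P(\nu_x>\rho sx)\le e^{-\kappa x}\qquad\text{for all }x\ge\lambda_s/\psi(\rho).$$

Let $Z_s$ be the number of mistakes the challenger makes at line 13. Summing this tail bounds $E[Z_s]$. Since $\lambda_s=O(s)$, we may also take $x=s^3$. For large $s$ we obtain
$$E[Z_s]\le\frac{\lambda_s}{\psi(\rho)}+O(1),\qquad P(\text{promotion})\le e^{-\kappa s^3}.\tag{A.6}$$
The bounds (A.5) and (A.6) hold conditionally on the history before the stage. We make one choice of $\rho$ for each suboptimal expert and use the smallest $\kappa$.

*Step 3: suboptimal leaders cost a constant.* Fix an optimal expert $j^*$. A *cycle* consists of stages $s,\dots,s+K-1$, where $j^*$ is the challenger of stage $s$. In this step, $s$ ranges over the first stages of cycles.

Let $u_s$ be the probability that the cycle starts with a suboptimal leader. Let $\beta_s$ be the probability that, during the cycle, a suboptimal challenger replaces an optimal leader. By (A.6), $\beta_s\le Ke^{-\kappa s^3}$ for large $s$.

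If no such replacement occurs and the cycle ends with a suboptimal leader, then it started with one and $j^*$ was rejected. By (A.5),
$$u_{s+K}A_{s+2K}\le\tfrac12\,u_sA_{s+K}+\beta_sA_{s+2K}.$$
The last terms are summable, because $\ln A_{s+2K}=O(s^2)$. Hence $\sum_su_sA_{s+K}<\infty$.

Call a cycle *bad* if it has a suboptimal leader at some time. This has probability at most $u_s+\beta_s$, and every count at the end of the cycle is at most $A_{s+K}$. The expected number of mistakes in all bad cycles is therefore at most
$$K\sum_s(u_s+\beta_s)A_{s+K}<\infty.$$
The number of mistakes before any fixed stage is bounded as well.

*Step 4: the remaining mistakes.* Let $j$ be suboptimal. In a cycle that is not bad, $j$ errs at most three times per stage as a helper. Its other mistakes occur at line 13, in a duel with an optimal leader.

A stage begun by round $n$ has $A_s\le n$, so $s\le L:=\lfloor\sqrt{\log_2n}\rfloor$. Let $\sum'$ run over the stages $s\le L$ in which $j$ is the challenger. Step 3 and (A.6) give
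$$E[N_j(n)]\le\frac1{\psi(\rho)}{\sum}'\lambda_s+O(L).$$
These stages are spaced $K$ apart, so the ratios $A_{s+2K}/A_{s+K}$ telescope:
$${\sum}'\lambda_s\le\ln A_{L+2K}+O(L\ln L)=(1+o(1))\ln n.$$

Letting $\rho\downarrow\rho_j$ gives $\limsup_nE[N_j(n)]/\ln n\le1/\psi(\rho_j)$. By (3.1), $\limsup_nR_n(q)/\ln n\le C(q)$ for every $q$. The rule is thus consistent, and Theorem 3 supplies the matching lower bound. ∎
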